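# On the Best Possible Cooling of Soft Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for entropy-regularized policy iteration with a decaying temperature at best recover the rate $\gamma^N$ of the unregularized scheme. The resulting iteration count is linear in the horizon $H=1/(1-\gamma)$. We ask whether a well-chosen schedule can do better, and by how much. We show that a simple feedback rule finds an $\epsilon$-optimal policy in $\tilde O(\sqrt{CH})$ iterations, where $C$ is at most the rank of the transition kernel, and hence at most the number of states. We also show that the exponent $1/2$ is optimal. For every $\delta>0$, there are MDPs of size polylogarithmic in $H$ on which every temperature sequence needs $H^{1/2-\delta}$ iterations. This holds even for non-monotone sequences chosen with full knowledge of the MDP.

## 1 Introduction

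Soft policy iteration (soft PI) alternates a Boltzmann improvement step with an entropy-regularized evaluation step. It is the exact-evaluation case of regularized modified policy iteration [1], and it underlies soft actor-critic. To solve the original problem, its temperature must be sent to zero.

Smirnova and Dohmatob [2] quantified the effect of the schedule by treating regularization as an error in the unregularized scheme. Their bound is $O(\lambda_N)$ when the temperature $\lambda_N$ decays more slowly than $\gamma^N$, and $O(\gamma^N)$ when it decays faster. From this viewpoint, regularization is at best free. To our knowledge, all later global bounds for exact or soft PI that are polynomial in the size of the MDP also grow at least linearly in $H$. For policy mirror descent, the rate $\gamma$ is known to be optimal while the number of iterations is below half the number of states [3].

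However, the temperature also smooths the Bellman equation, on which soft PI is Newton's method [4]. This suggests choosing the schedule for speed. *How many iterations does soft PI need under the best schedule?*

### 1.1 Summary of main contributions

1. We prove that a small step of soft PI certifies a small error, with a threshold that does not depend on the horizon (Lemma 1).
2. We give a cooling rule under which the rate $\gamma$ improves to $1-\tilde\Omega(\sqrt{(1-\gamma)/C})$ on every finite MDP (Theorem 1).
3. We prove that no schedule achieves a horizon exponent below $1/2$ (Theorem 2). In particular, no schedule makes soft PI a polynomial-time algorithm.

**Paper organisation.** Section 2 fixes notation. Section 3 states the results, and Section 4 describes the hard MDP. Section 5 discusses earlier work. The proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Notations and terminology

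An MDP has $S$ states, $A$ actions per state, a kernel $P$, rewards $|r|\le1$ and a discount factor $\gamma=1-1/H$. We write $Q_V=r+\gamma PV$. The unregularized value of a policy is $V^\pi$, and the optimal value is $V^*$. Inequalities between vectors are componentwise. Define

$$\omega(s'):=\max_{s,a}P(s'|s,a),\qquad C_P:=\sum_{s'}\omega(s').$$

This is the one-step concentrability coefficient of [5] for the best reference measure. It satisfies $1\le C_P\le\operatorname{rank}(P)\le S$. Indeed, choose $\operatorname{rank}(P)$ rows of $P$ that span maximal volume. By Cramer's rule, every row is a combination of them with coefficients in $[-1,1]$, so their sum dominates $\omega$.

### 2.2 Soft policy iteration

We use the regularizer $\Omega(p)=\sum_ap_a\log(Ap_a)\in[0,\log A]$. It differs from the negative entropy by a constant, which does not affect the policy iterates. For $\lambda>0$, set

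$$\mathcal T^\pi_\lambda V=r^\pi+\gamma P^\pi V-\lambda\Omega(\pi),\qquad \mathcal T_\lambda V=\max_\pi\mathcal T^\pi_\lambda V=\lambda\log\Big(\frac1A\sum_ae^{Q_V(\cdot,a)/\lambda}\Big).$$

The fixed points of these operators are $V^\pi_\lambda$ and $V^*_\lambda=\max_\pi V^\pi_\lambda$. The maximizer is the Boltzmann policy $\mathcal G_\lambda(V)\propto e^{Q_V/\lambda}$. Soft PI with temperatures $\lambda_t>0$ is

$$V_0=0,\qquad \pi_{t+1}=\mathcal G_{\lambda_t}(V_t),\qquad V_{t+1}=V^{\pi_{t+1}}_{\lambda_t}.\tag{1}$$

This is the reg-MPI scheme of [2] with $m=\infty$.

We use the following standard facts [1]. If $\mathcal T_\lambda W\le W$, then $V^*_\lambda\le W$. For every policy $\mu$,

$$V^\mu_\lambda-V=(I-\gamma P^\mu)^{-1}(\mathcal T^\mu_\lambda V-V),\qquad \mathcal T_\lambda V-\mathcal T^\mu_\lambda V=\lambda\,\mathrm{KL}(\mu\,\|\,\mathcal G_\lambda(V)).\tag{2}$$

Finally, $V^\mu_\lambda$ is affine in $\lambda$, with slope in $[-H\log A,0]$. Hence $V_t\le V^{\pi_t}\le V^*$ for $t\ge1$, and

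$$0\le V^*_{\lambda'}-V^*_\lambda\le(\lambda-\lambda')H\log A\qquad(0\le\lambda'\le\lambda).\tag{3}$$

## 3 Convergence rates under optimal cooling

### 3.1 A horizon-free error certificate

**Lemma 1 (Small steps certify small errors).** *Suppose $\mathcal T_\lambda V\ge V$. Let $\pi=\mathcal G_\lambda(V)$ and $V'=V^\pi_\lambda$. If $\|Q_{V'}-Q_V\|_\infty\le\tau\lambda$ with $\tau<1$, then*

$$V^*_\lambda-V'\le\tau\,(V^*_\lambda-V)\qquad\text{and}\qquad V^*_\lambda-V'\le\frac{\tau^2}{1-\tau}\,\lambda .$$

Quadratic convergence therefore begins at distance of order $\lambda$. The usual Newton analysis [4] requires distance of order $\lambda/H$.

### 3.2 Feedback cooling

Fix any $C\ge C_P$, for example $C=S$. Define

$$\Lambda:=2+\log A,\qquad \eta:=\frac1{\Lambda\sqrt{CH}},\qquad \kappa_k:=CH(1+\eta)^{-k}.$$

**Cooling rule.** Run (1) in stages $k=0,1,2,\dots$, using temperature $\kappa_k$ throughout stage $k$. End the stage as soon as an iteration, other than the first of the stage, satisfies

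$$\|Q_{V_{t+1}}-Q_{V_t}\|_\infty\le\kappa_k/6.$$

**Theorem 1 (Accelerated convergence).** *On every finite MDP, soft PI with this rule satisfies, for all $N\ge1$,*

$$\|V^{\pi_N}-V^*\|_\infty\le\|V_N-V^*\|_\infty\le3\Lambda CH^2\exp\Big(-\frac{N}{40\Lambda\sqrt{CH}}\Big).$$

Thus $O\big(\Lambda\sqrt{CH}\log(\Lambda CH/\epsilon)\big)$ iterations suffice for accuracy $\epsilon\le 1$. Up to logarithms, this improves on the $\gamma^N$ bound whenever $C<H$. It needs no assumption on mixing, reversibility or action gaps.

**Remark.** A single stage may be long, because the regularized optimum can change abruptly with the temperature. The proof charges each stage to a change in the slope of the convex function $\lambda\mapsto V^*_\lambda$. These changes add up to at most $H\log A$. Over $K$ stages the cost is $O(K+C\eta H\log A)$, and our choice of $\eta$ balances the two terms.

### 3.3 A lower bound for all schedules

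**Theorem 2 (Optimality of the exponent).** *There is an absolute constant $b_0$ with the following property. Let $b\ge b_0$ be even, let $2\le L\le\sqrt b$ be an integer, and put $n=Lb$. There is an MDP with*

$$S=4n+2,\qquad A=O(n^3),\qquad H=4b^{10}(5120n^2)^L$$

*such that, for every sequence of positive temperatures in (1),*

$$\|V^{\pi_N}-V^*\|_\infty\le1\quad\Longrightarrow\quad N\ge(b/2-1)^{L-1}.$$

*This has two consequences.*

- *(A)* ***Square-root barrier.*** *For every $\delta>0$, there are MDPs with $H\to\infty$ and $S,A\le(\log H)^{O(1/\delta)}$ on which every schedule needs $H^{1/2-\delta}$ iterations.*
- *(B)* ***No polynomial schedule.*** *There are MDPs with $A=O(S^3)$ and $\log H=O(S)$ on which every schedule needs $\exp(\Omega(S^{1/3}))$ iterations.*

The MDP is fixed before the schedule. The theorem therefore covers feedback rules, line searches over the temperature, and reheating. It does not require the iterates to stay near the path $\lambda\mapsto V^*_\lambda$. On the MDPs in (A), Theorem 1 gives an upper bound of $H^{1/2+o(1)}$ iterations.

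## 4 The hard MDP

### 4.1 Description of the domain

There is an absorbing state $\bot$ with zero reward. The other $4n+1$ states, called *nodes*, are:

- a *thermometer* $\theta$;
- *sensors* $o_{i,j}$ and *gates* $g_{i,j}$, for levels $1\le i\le L$ and $1\le j\le b$;
- *lane nodes* $y_1,\dots,y_{2n}$.

Gate $g_{i,j}$ has *rank* $(i-1)b+j$. Each node carries a *signal*, which is a linear function of $V$ and is denoted by the same letter as the node. Define the constants

$$y_0=10n,\quad \alpha=1-\tfrac1{4n},\quad w_i=b^{10}(5120n^2)^{i-1},\quad \sigma_1=1,\quad\sigma_j=2(-1)^{j+1}\ \ (j\ge2).$$

Note that $H=4w_{L+1}$. The *input* $x_i$ and the *clipped input* $\tilde x_i$ of level $i$ are

$$x_L=\tilde x_L=32b\,\theta,\qquad x_i=8b\Big(\sum_j\sigma_jg_{i+1,j}-2\Big),\quad\tilde x_i=x_i-o_{i,b}\quad(i<L).$$

The *drive* of gate $g_{i,j}$ is $z_{i,j}=\tilde x_i-4j$. Table 1 specifies the actions through their advantages $\mathrm{Adv}(s,a)=Q_V(s,a)-V(s)$.

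| Node | Main action | Other actions |
|---|---|---|
| $\theta$ | $\frac14-\theta$ | $-\frac34-\theta$ |
| $o_{i,j}$ | $b^6(x_i-4j-1-o_{i,j})$ | $-b^6o_{i,j}$ |
| $y_\ell$ | $b^4(\alpha y_{\ell-1}-1-y_\ell)$ | $-b^4y_\ell+\mathrm{Adv}(o,a)$, for each sensor $o$ and each of its actions $a$ |
| $g_{i,j}$, of rank $m$ | $b^2(z_{i,j}-g_{i,j})$ | $-w_ig_{i,j}+\mathrm{Adv}(y_{\min(\ell,2m)},a)$, for each $1\le\ell\le2n$ and each action $a$ of that lane node |

*Table 1: Advantages in the hard MDP.*

We call the other actions of lane nodes and gates *copies*.

**Lemma 2 (Realization).** *There is an MDP with horizon $H$ and $|r|\le b^8$, together with a linear map from $V$ to the signals, such that Table 1 holds whenever $V(\bot)=0$.*

To obtain a common action set, repeat the listed actions of each state equally often, up to $A=2(1+2n)(1+2n+4n^2)$. Boltzmann policies treat repetitions equally, so we merge them in the analysis. Then $\Omega$ is the divergence from the uniform law on the listed actions.

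Dividing rewards and temperatures by $b^8$ leaves the policies unchanged. It therefore suffices to prove Theorem 2 for this MDP with accuracy $b^8$.

### 4.2 Behaviour of soft PI

The following description is only a guide to the proof.

Cooling raises $x_L$ from a negative value to $8b$. At rest, each gate computes the positive part of its drive. Each level then turns one sweep of its input into about $b/2$ sweeps of the input below.

The main action of a gate is almost a self-loop, so its advantage is small and easily outbid. The copies outbid it whenever a sensor has recently seen a jump. They influence the choice of action, but their contribution cancels in the evaluation. The lane prolongs this interference for gates of higher rank. Hence a gate can switch on only after the gates of lower rank have settled, and no schedule can skip the sweeps.

## 5 Related works

**Regularized schemes.** The rate $\gamma$ for regularized PI appears in [1, 2, 6]. Local quadratic convergence, in horizon-dependent neighbourhoods, is proved in [4, 6]. Decreasing temperatures have also been studied for policy optimization [7, 8] and for fitted Q-iteration [9]. A thermodynamic annealing rule is proposed in [10]. We know of no earlier bound for these schemes that is sublinear in $H$ and polynomial in the size of the MDP.

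**Ideas behind the upper bound.** Lemma 1 is a Bellman-equation version of Khas'minskii's lemma on exponential moments of additive functionals [11]. It plays the role that self-concordance plays in path-following methods [12]. Using convexity in the temperature to obtain a schedule of square-root length goes back to Štefankovič, Vempala and Vigoda [13], in approximate counting.

**Ideas behind the lower bound.** Delaying a profitable switch with a lane of distracting switches is due to Friedmann [14]. Fearnley [15] brought this idea to MDPs using actions that are almost self-loops. Zhong and Ye [16] recently proved exponential bounds for deterministic MDPs. These results concern unregularized iterations, which have no temperature to tune.

Kaul and Végh [17] rule out strongly polynomial path-following interior point methods for MDPs. Their construction also folds a parameter repeatedly and measures values against a common baseline. Its horizon is doubly exponential in the number of states, and the bound applies to iterates near the central path. Interior point methods do solve MDPs in time polynomial in $S$, $A$ and $\log H$ [18]. Theorem 2(B) thus separates them from entropy annealing.

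## 6 Conclusion

The temperature schedule can accelerate soft PI, and the best worst-case horizon exponent it can achieve is exactly $1/2$. Our results concern exact evaluation. The lower bound matches the upper bound in $H$, but we have not determined the optimal joint dependence on $C$ and $H$. Our rule uses feedback, and we do not claim the same rate for schedules fixed in advance.

## References

[1] M. Geist, B. Scherrer, O. Pietquin. A theory of regularized Markov decision processes. ICML, 2019.

[2] E. Smirnova, E. Dohmatob. On the convergence of approximate and regularized policy iteration schemes. arXiv:1909.09621.

[3] E. Johnson, C. Pike-Burke, P. Rebeschini. Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. arXiv:2302.11381.

[4] Z. Li et al. Bridging the gap between Newton–Raphson method and regularized policy iteration. arXiv:2310.07211.

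[5] R. Munos. Error bounds for approximate policy iteration. ICML, 2003.

[6] S. Cen, C. Cheng, Y. Chen, Y. Wei, Y. Chi. Fast global convergence of natural policy gradient methods with entropy regularization. arXiv:2007.06558.

[7] W. Yang, X. Li, G. Xie, Z. Zhang. Finding the near optimal policy via adaptive reduced regularization in MDPs. arXiv:2011.00213.

[8] D. Sethi, D. Šiška, Y. Zhang. Entropy annealing for policy mirror descent in continuous time and space. arXiv:2405.20250.

[9] L. van der Laan, N. Kallus. Soft fitted Q-iteration without Bellman completeness: occupancy reweighting and temperature annealing. arXiv:2512.23927.

[10] J. Adamczyk, J. S. Rojas, R. V. Kulkarni. Thermodynamics of reinforcement learning curricula. arXiv:2603.12324.

[11] R. Z. Khas'minskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. Theory Probab. Appl., 1959.

[12] Y. Nesterov, A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

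[13] D. Štefankovič, S. Vempala, E. Vigoda. Adaptive simulated annealing: a near-optimal connection between sampling and counting. J. ACM, 2009.

[14] O. Friedmann. An exponential lower bound for the parity game strategy improvement algorithm as we know it. LICS, 2009.

[15] J. Fearnley. Exponential lower bounds for policy iteration. ICALP, 2010.

[16] H. Zhong, Y. Ye. Policy iteration is not polynomial for deterministic Markov decision processes: the price of algorithmic anarchy. arXiv:2609.40147.

[17] M. Kaul, L. A. Végh. Markov decision processes have exponential straight line complexity. arXiv:2612.34243.

[18] Y. Ye. A new complexity result on solving the Markov decision problem. Math. Oper. Res., 2005.

## Appendix A: Proofs

We first bound the effect of a temperature change on a Boltzmann law.

**Lemma 3.** *Let $q\in\mathbb R^A$ and $p_u\propto e^{uq}$. Then $\mathrm{KL}(p_{1+\eta}\|p_1)\le\eta^2\Lambda^2/2$.*

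*Proof.* Under any law $p$ on $A$ points, the event $\log(1/p_a)>\log A+v$ has probability at most $e^{-v}$. Thus $\mathbb E_p\log^2(1/p_a)\le\log^2A+2\log A+2\le\Lambda^2$. For $u\ge1$, this gives $\mathrm{Var}_{p_u}(q)=u^{-2}\mathrm{Var}_{p_u}(\log p_u)\le\Lambda^2$. Now integrate $\frac{d}{du}\mathrm{KL}(p_u\|p_1)=(u-1)\mathrm{Var}_{p_u}(q)$. ∎

### A.1 The error certificate (Lemma 1)

By scaling, take $\lambda=1$. Put

$$\delta=\mathcal T_1V-V,\qquad\Delta=V'-V,\qquad x=\gamma P\Delta,\qquad\bar x(s)=\mathbb E_{a\sim\pi(\cdot|s)}x(s,a).$$

Since $\delta\ge0$, (2) gives $\Delta\ge0$ and $\Delta=\delta+\bar x$. By hypothesis, $0\le x\le\tau$.

Let $\phi(u)=\log(1+u/(1-\tau))$. This function is concave, vanishes at $0$, and has slope at least $1$ on $[0,\tau]$. Set $W=\delta+\phi(\bar x)$. Jensen's inequality and then the slope bound give

$$\gamma PW\le\gamma P\delta+\phi(\gamma P\bar x)\le\phi(\gamma P\delta+\gamma P\bar x)=\phi(x).$$

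Since $e^\phi$ is affine,

$$\mathcal T_1(V+W)=\mathcal T_1V+\log\mathbb E_\pi e^{\gamma PW}\le V+\delta+\log\mathbb E_\pi e^{\phi(x)}=V+W.$$

Hence $V^*_1\le V+W$, so

$$V^*_1-V'\le\phi(\bar x)-\bar x\le\frac{\tau}{1-\tau}\,\bar x.$$

Using $\bar x\le V'-V$ and rearranging gives the first claim. Using $\bar x\le\tau$ gives the second. ∎

### A.2 Convergence rate of feedback cooling (Theorem 1)

The temperatures are nonincreasing and $\Omega\ge0$. For $t\ge1$, we therefore have $\mathcal T_{\lambda_t}V_t\ge\mathcal T^{\pi_t}_{\lambda_{t-1}}V_t=V_t$. Also $\mathcal T_{\lambda_0}0\ge-1$. By (2),

$$-H\le V_1\le V_2\le\dots\le V^*\le H.$$

In particular, every stage ends. Let $X_k$ and $Y_k$ be the first and last value functions computed in stage $k$. Define the nonnegative vectors

$$e_k=\frac{V^*_{\kappa_k}-X_k}{\kappa_k},\qquad h_k=\frac{V^*_{\kappa_k}-V^*_{\kappa_{k-1}}}{\kappa_k},$$

where $\kappa_{-1}=(1+\eta)\kappa_0$. We have $e_0\le2/C$. By (3), $h_k\le\eta H\log A\le\sqrt{H/C}$.

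**Step 1: length of a stage.** Consider an iteration of stage $k$ that is neither the first nor the last. Its increment $\Delta\ge0$ satisfies $\kappa_k/6<\|\gamma P\Delta\|_\infty\le\langle\omega,\Delta\rangle$. These increments sum to at most $\kappa_ke_k$. So the stage has at most $2+6\langle\omega,e_k\rangle$ iterations.

**Step 2: passing to the next stage.** Lemma 1, applied to the last iteration of stage $k$, gives

$$V^*_{\kappa_k}-Y_k\le\kappa_k\min(e_k/6,\,1).\tag{4}$$

Let $\mu=\mathcal G_{\kappa_{k+1}}(Y_k)$, so that $X_{k+1}=V^\mu_{\kappa_{k+1}}$. By (2), Lemma 3 and $\mathcal T_{\kappa_k}Y_k\ge Y_k$,

$$V^\mu_{\kappa_k}\ge Y_k-\kappa_k\frac{H\eta^2\Lambda^2}{2}\ge V^*_{\kappa_k}-\kappa_k\Big(\frac{e_k}6+\frac1{2C}\Big).$$

Put $\rho=1/(1+\eta)$. Since $V^\mu_\lambda$ is affine in $\lambda$,

$$X_{k+1}=(1+\rho)V^\mu_{\kappa_k}-\rho V^\mu_{\kappa_{k-1}}\ge(1+\rho)V^\mu_{\kappa_k}-\rho V^*_{\kappa_{k-1}}.$$

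Combine the last two displays and divide by $\kappa_{k+1}=\rho\kappa_k$. As $(1+\rho)/\rho\le3$, we obtain

$$e_{k+1}\le h_{k+1}-h_k+\frac{e_k}2+\frac3{2C}.$$

**Step 3: summation.** Summing over $0\le k<K$ yields

$$\sum_{k=0}^Ke_k\le2e_0+2h_K+\frac{3K}C\le\frac{4+2\sqrt{CH}+3K}{C}.$$

By Step 1 and $\|\omega\|_1\le C$, stages $0,\dots,K$ take at most $20K+26+12\sqrt{CH}$ iterations in total. By (3), (4) and monotonicity, the error from then on is at most

$$\kappa_K(H\log A+1)\le\Lambda CH^2e^{-\eta K/2}.$$

If $\eta N\le40$, the theorem follows from $\|V_N-V^*\|_\infty\le2H$. Otherwise take $K=\lceil N/20-2/\eta\rceil$. Since $40/\eta\ge80\sqrt{CH}$, stage $K$ ends by iteration $N$. The error is then at most $\Lambda CH^2e^{1-\eta N/40}$. ∎

### A.3 Realization of the hard MDP (Lemma 2)

From now on $b$ is sufficiently large. Since $n\le b^{3/2}$, we have $40n\le b^2$, $\log A=O(\log b)$ and $H\le e^{b/2}$, uniformly in $L$.

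Let $\nu$ be the average of the uniform law on all nodes and the uniform law on $\{o_{1,b},\dots,o_{L,b}\}$. Then $\nu\ge1/(10n)$ and $\nu(o_{i,b})\ge1/(2L)$. On the nodes, put $U=V-\frac12\langle\nu,V\rangle$. The signal of a node $s$ is $U(s)$ divided by a scale. The scale is $H/2$ for $\theta$, $8Lw_i$ for $o_{i,j}$, $w_i$ for $g_{i,j}$, and $b^6$ for $y_\ell$.

Each entry of Table 1 now has the form

$$r-d\,U(s)+\sum_{s'}c(s')U(s'),\qquad |r|\le b^8.$$

Here $-dU(s)$ is the explicitly displayed term in the node's own signal, and $c$ collects all remaining terms. Put $\chi=d-\sum_{s'}c(s')$. Give the action the reward $r$, and for nodes $s'$ set

$$\gamma P(s'|s,a)=(1-d)\mathbf 1_{s'=s}+c(s')+\tfrac12\chi\nu(s').$$

The remaining probability goes to $\bot$. Substituting $V=U+\frac12\langle\nu,V\rangle$ shows that this action has the required advantage.

The displayed weights sum to $1-\chi/2$. They therefore define a valid kernel if $d\le1$, $\chi\ge2/H$ and $c\ge-\chi\nu/2$. These conditions hold at the thermometer, where $d=2/H$ and $c=0$. They also hold for the main lane actions, where $d=b^{-2}$, $c\ge0$ and $\chi\ge b^{-2}/(4n)$.

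For the other actions we check the stronger conditions $4/H\le d\le1$ and $|c|\le d\nu/4$. Note that the coefficients of $x_i$ in the variables $U$ have absolute value at most $16b/w_{i+1}$.

- For sensor actions, $d=b^6/(8Lw_i)\le b^{-4}$ and $|c|\le d/(40n)$.
- For main gate actions, $d=b^2/w_i$. We have $|c(o_{i,b})|\le d/(8L)$, and $|c|\le d/(40n)$ elsewhere.
- For lane copies, $d=b^{-2}$ and $|c|\le b^{-4}$.
- For gate copies, $d=1$ and $|c|\le b^{-2}$.

In each case the conditions hold. ∎

### A.4 Lower bound for all schedules (Theorem 2)

Fix any schedule. All iterates satisfy $V_t(\bot)=0$. Signals and advantages "at time $t$" are computed from $V_t$. At a given node, let $\beta_t$ be the probability of the main action under $\pi_t$, with $\beta_0=0$.

A gate is *on* at time $t$ if $\beta_t>1/2$, and *off* otherwise. Time $t$ is *cold* if $t\ge1$ and $\lambda_{t-1}\le1$.

**Step 1: evaluation.** For $t\ge1$, the evaluation equation at a node $s$ reads

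$$\sum_a\pi_t(a|s)\,\mathrm{Adv}_t(s,a)=\lambda_{t-1}\Omega(\pi_t(\cdot|s)).\tag{5}$$

At the thermometer, this gives $\theta=\frac14+\lambda\log\frac{1+e^{-1/\lambda}}2$ with $\lambda=\lambda_{t-1}$. This expression is nonincreasing in $\lambda$ and negative at $\lambda=1$. Hence

$$x_L\le8b\ \text{ at all times},\qquad x_L\le0\ \text{ at times that are not cold}.\tag{6}$$

Next, consider a group of copies of the actions of one node $s'$. Their advantages differ from those at $s'$ by a common term. So $\pi_t$, conditioned on this group, equals $\pi_t(\cdot|s')$.

Apply the chain rule for relative entropy to the right side of (5), treating the main action as a group of its own. By (5) at $s'$, the copied advantages cancel exactly against the conditional divergences. Only the divergence between the group probabilities remains, and it lies in $[0,\log A]$. We obtain

$$\begin{aligned}o_{i,j}&=\beta(x_i-4j-1)-\zeta/b^6,\\ y_\ell&=\beta(\alpha y_{\ell-1}-1)-\zeta/b^4,\\ \big(\beta b^2+(1-\beta)w_i\big)\,g_{i,j}&=\beta b^2z_{i,j}-\zeta.\end{aligned}\tag{7}$$

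Here $\beta$ and $\zeta$ depend on the node and the time. Always $\zeta\ge0$, and $\zeta\le\log A$ at cold times. The equations also hold at time $0$, with $\zeta=0$. At all times they imply

$$\tilde x_i\ge\min(x_i,4b+1),\qquad y_\ell\le10n,\qquad y_\ell>0\ \Rightarrow\ \alpha y_{\ell-1}-1\ge y_\ell.\tag{8}$$

**Step 2: improvement.** Define

$$F=b^2\max_{i,j}\big((x_i-4j-1)^+-o_{i,j}\big),\qquad D(m)=b^4\max_{1\le\ell\le2m}\big(\max(\alpha y_{\ell-1}-1,F)-y_\ell\big).$$

Both are nonnegative by (7). The largest sensor advantage is $b^4F$, and the largest advantage among $y_1,\dots,y_{2m}$ is $D(m)$. Taking $\ell=1$ gives

$$F\le10n+D(m)/b^4.\tag{9}$$

The *margin* of a node is the advantage of its main action minus that of its best other action. For a sensor, a lane node and a gate of rank $m$, the margins are respectively

$$b^6(x_i-4j-1),\qquad b^4(\alpha y_{\ell-1}-1-F),\qquad b^2z_{i,j}+(w_i-b^2)g_{i,j}-D(m).$$

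At any temperature, $\beta_{t+1}>1/2$ requires a positive margin at time $t$.

If $t$ is cold, then $|V_t|\le H(b^8+\log A)$. So all signals, inputs and drives at time $t$ have absolute value at most $e^b$. Moreover, since $Ae^{-b^2/4}\le e^{-3b}$, a cold time $t$ satisfies

$$\begin{aligned}\text{margin at time }t-1\ \ge\ b^2/4\ &\Rightarrow\ \beta_t\ge1-e^{-3b},\\ \text{margin at time }t-1\ \le-b^2/4\ &\Rightarrow\ \beta_t\le e^{-3b}.\end{aligned}\tag{10}$$

**Step 3: gates of lower rank settle first.**

**Lemma 4.** *Consider a gate of rank $m$ that is on at time $t+1$. Its drive at time $t$ is positive. If the gate is off at time $t$, then also $D_t(m)\le b^4$.*

*Proof.* We work at time $t$, where the margin is positive. If $z\le0$, then $g\le0$ by (7), and the margin is nonpositive. So $z>0$.

If $\beta\le1/2$, then (7) gives $(w_i-b^2)g\le b^2z$. Hence $D(m)<2b^2z$. By (6) and the definition of $F$, we have $z\le8b+F/b^2$. With (9), this gives $D(m)<16b^3+20n+2D(m)/b^4$. Therefore $D(m)\le b^4$. ∎

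**Lemma 5.** *Suppose that $t$ is cold and $D_t(m)\le b^4$.*

- *(a) At time $t$, $\tilde x_i\le\min(x_i+\frac12,\,8b)$ for every $i$.*
- *(b) If $x_i(t)\ge4j+2$, then $z_{i,j}(t-1)\ge\frac12$.*
- *(c) Suppose in addition that $t-1$ is cold. If $g_{i,j}$ has rank below $m$ and $x_i(t)\ge4j+2$, then at time $t$ this gate is on and $|g_{i,j}-z_{i,j}|\le1/(4b)$.*

*Proof.* By (9), $F_t\le b^2/2$. Thus $o_{i,j}\ge(x_i-4j-1)^+-\frac12$ at time $t$. Together with (6), this gives (a).

In (b), we get $o_{i,j}(t)\ge\frac12$. By (7), this sensor has $\beta_t\ge e^{-b}/2$. By (10), $x_i(t-1)\ge4j+\frac12$. Now apply (8).

For (c), we have $m\ge2$. We first show that

$$D_{t-1}(m-1)\le1+\log A.\tag{11}$$

At time $t$, $y_\ell\ge\alpha y_{\ell-1}-2$ for all $\ell\le2m$. Hence $y_{2m}(t)\ge10n\alpha^{2n}-4n\ge n$.

If $u$ is cold and $y_\ell(u)\ge\frac12$, then (7) and (8) give $\beta_u\ge1/(20n)$ at this node. By (10), $y_{\ell-1}(u-1)\ge F_{u-1}+\frac12$. Applying this twice gives

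$$y_{2m-1}(t-1)\ge F_{t-1}+\tfrac12,\qquad y_{2m-2}(t-2)\ge F_{t-2}+\tfrac12.$$

By (8), every $1\le\ell\le2m-2$ then satisfies

$$y_\ell(t-1)>F_{t-1},\qquad\alpha y_{\ell-1}(t-2)-1\ge F_{t-2}+\tfrac12.$$

The second inequality and (10) give $1-\beta_{t-1}\le e^{-3b}$ at $y_\ell$. By (7), its main advantage at time $t-1$ is

$$b^4(1-\beta)(\alpha y_{\ell-1}-1)+\zeta\le1+\log A.$$

Its other advantages are negative by the first inequality. This proves (11).

Now consider the gate in (c) at time $t-1$. By (b), $z\ge\frac12$. By (7), $g\ge0$ if $\beta\ge\frac12$, and $w_ig\ge-2\log A$ otherwise. With (11), its margin is at least $b^2/2-3\log A-1\ge b^2/4$. Hence $1-\beta_t\le e^{-3b}$, and the gate is on at time $t$. At that time, (7) gives

$$\beta b^2|z-g|=|\zeta+(1-\beta)w_ig|\le\log A+1.$$

So $|z-g|\le1/(4b)$. ∎

**Step 4: counting sweeps.**

**Lemma 6.** *Let $t_1\le t_2$, and suppose that all times in $[t_1-1,t_2]$ are cold. If $g_{i,2},\dots,g_{i,b}$ are off at time $t_1$ and $g_{i,b}$ is on at time $t_2$, then $t_2-t_1\ge(b/2-1)^{i-1}$.*

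*Proof.* We use induction on $i$. The case $i=1$ is immediate, so let $i\ge2$.

For $1\le J\le b-1$, let $u_J$ be the first time $t\ge t_1$ such that some $g_{i,j}$ with $j>J$ is on at time $t+1$. Then $t_1\le u_1\le\dots\le u_{b-1}<t_2$.

At time $u_J$, all gates $g_{i,j}$ with $j>J$ are off, and one of them is about to switch on. By Lemma 4, $\tilde x_i>4J+4$, and Lemma 5 applies with $m$ equal to the rank of that gate. Lemma 5(a) gives $x_i\ge4J+2$ and $\tilde x_i\le8b$.

By Lemma 5(c), the gates with $j\le J$ are on and within $1/(4b)$ of their drives. The gates with $j>J$ are off and have $|z|\le8b$. For these, (7) and $w_i\ge b^{10}$ give $|g|\le1/(4b)$. Induction on $J$ gives the identity

$$\sum_{j\le J}\sigma_j(x-4j)-2=(-1)^{J+1}(x-4J-2).$$

Since $\sum_j|\sigma_j|\le2b$, we conclude that at time $u_J$,

$$(-1)^{J+1}x_{i-1}\ge8b\big(\tilde x_i-4J-2-\tfrac12\big)\ge8b.$$

There are two cases.

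- If $J$ is even, Lemma 5(a) gives $\tilde x_{i-1}<0$ at time $u_J$. By Lemma 4, all gates of level $i-1$ are off at time $u_J+1$.
- If $J$ is odd, Lemma 5(c) shows that $g_{i-1,b}$ is on at time $u_J$.

Also $u_J<u_{J+1}$, because $g_{i,J+1}$ is off at the first of these times and on at the second. The induction hypothesis therefore applies to $[u_J+1,u_{J+1}]$ for each $J=2,4,\dots,b-2$. These are $b/2-1$ disjoint subintervals of $[t_1,t_2]$, which proves the claim. ∎

**Step 5: conclusion.** Suppose that $\|V^*-V^{\pi_N}\|_\infty\le b^8$. At $V^*$, the largest advantage at each node is zero. Thus $\theta=\frac14$ there, and the other thermometer action has advantage $-1$. Also $g_{L,b}\ge z_{L,b}=4b$, so every copy at this gate has advantage at most $-4bw_L$.

Apply the first identity in (2), with $\lambda=0$ and $V=V^*$. If $g_{L,b}$ were off at time $N$, the loss at that node would be at least $2bw_L>b^8$. If $N$ were not cold, the other thermometer action would have probability at least $1/(1+e)$. Since $\gamma P(\theta|\theta,a)\ge1-2/H$, the loss at $\theta$ would then be at least $H/(2+2e)>b^8$. So $N$ is cold, and $g_{L,b}$ is on at time $N$.

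Let $t_0<N$ be the last time before $N$ that is not cold. It exists because time $0$ is not cold. By (6) and Lemma 4, all gates of level $L$ are off at time $t_0+1$. In particular, $N\ge t_0+2$.

Suppose some $g_{L,j}$ with $j\ge2$ were on at time $t_0+2$. Lemma 4 would give $x_L(t_0+1)>8$, together with the hypothesis of Lemma 5 at time $t_0+1$. Lemma 5(b) would then give $z_{L,1}(t_0)\ge\frac12$, contradicting (6).

Lemma 6 therefore applies with $i=L$, $t_1=t_0+2$ and $t_2=N$. It gives $N\ge(b/2-1)^{L-1}$.

Finally, fix an integer $c\ge2$, take $b=2L^c$, and let $L\to\infty$. Then $S=\Theta(L^{c+1})$, $A=O(S^3)$, and

$$\log H=(2c+2+o(1))L\log L,\qquad\log N\ge(c-o(1))L\log L.$$

Taking $c$ of order $1/\delta$ proves (A), and taking $c=2$ proves (B). ∎
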